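# A CONVERSE TO THE BAZARAA–GOODE–NASHED THEOREM ON THE TRANSLATES OF ONE INFINITE DIMENSIONAL CONE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In every infinite dimensional reflexive real Banach space we construct a closed convex cone with the following property. An everywhere defined demicontinuous operator is α-monotone if and only if its complementarity problems over the translates of this cone are solvable for all right-hand sides, with stability modulus α. For bounded linear operators no translates are needed. No such cone exists in $R^n$, $n\ge2$, where an approximate version for matrices holds exactly when $n\ge4$.

## 1. Introduction and statement of the main results

Throughout, $B$ is a reflexive real Banach space and $\langle x,u\rangle$ is its pairing with $B^*$. For a closed convex cone $C\subset B$ put $C^+=\{u:\langle x,u\rangle\ge0\text{ for all }x\in C\}$. A *modulus* is a continuous, strictly increasing function $\alpha$ from $[0,\infty)$ onto itself. An operator $T$ with values in $B^*$ is *α-monotone* if
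$$\langle x-y,Tx-Ty\rangle\ge\|x-y\|\,\alpha(\|x-y\|)$$
on its domain. It is *strongly monotone* if α can be taken linear, and *monotone* if the left side is nonnegative. It is *demicontinuous* if it takes norm convergent sequences to weakly convergent ones.

Given $q\in B^*$, the complementarity problem is
$$x\in C,\qquad Tx-q\in C^+,\qquad\langle x,Tx-q\rangle=0.\tag{1}$$
Bazaraa, Goode and Nashed [2] proved that (1) has exactly one solution when $T$ is bounded, hemicontinuous and α-monotone. Their uniqueness computation also shows that the solutions $x,x'$ belonging to $q,q'$ satisfy
$$\alpha(\|x-x'\|)\le\|q-q'\|.\tag{2}$$
We call $T$ *α-stable on $C$* if (1) is solvable for every $q$ and all solutions obey (2).

On familiar cones, monotonicity is far from necessary for this conclusion. For instance, $(x_1,x_2)\mapsto(x_1+3x_2,x_2)$ is not monotone, yet it is stable on $R^2_+$ with a linear modulus. One might expect every cone to allow such an improvement. We construct one that does not. Write $T_ax=T(a+x)$, so that replacing $T$ by $T_a$ moves the vertex of the cone to $a$.

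**THEOREM 1.** *Every infinite dimensional reflexive space $B$ contains a closed convex cone $P$ with the following property. For each modulus α, a demicontinuous operator $T:B\to B^*$ is α-monotone if and only if all the $T_a$, $a\in B$, are α-stable on $P$. In particular, a bounded linear operator is α-stable on $P$ if and only if it is α-monotone.*

If the vertex is fixed and $T$ is nonlinear, there is room for improvement, and we determine exactly how much. Put
$$\rho_T(x,y)=\max\{\langle z,Tx-Ty\rangle:\ z=sx-ty,\ s,t\ge0,\ \|z\|\le1\}.$$
The choice $s=t$ shows that α-monotonicity implies
$$\rho_T(x,y)\ge\alpha(\|x-y\|)\quad\text{for all }x,y\in C.\tag{3}$$

**THEOREM 2.** *Let $C$ be a closed convex cone in $B$ and let $T:C\to B^*$ be demicontinuous. If (3) holds, then $T$ is α-stable on $C$. If $C$ is the cone $P$ of Theorem 1, the converse holds.*

In spaces such as $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, monotonicity is forced without any estimate.

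**THEOREM 3.** *If $B$ is infinite dimensional and has an unconditional basis, then $P$ can be chosen with the following additional properties.*

(a) *A bounded linear $T:B\to B^*$ is monotone if (1), with $C=P$, has exactly one solution for each $q$.*

(b) *A demicontinuous $T:B\to B^*$ is monotone if, for each $a$, the problem (1) for $T_a$ on $P$ has exactly one solution for each $q$, and this solution is norm continuous in $q$.*

Finally, let $M$ be a matrix acting on Euclidean $R^n$. Let $\sigma(M,C)$ be the supremum of those $s>0$ for which $M$ is stable on $C$ with $\alpha(r)=sr$, or $0$ if there are none. Put $\mu(M)=\max\{0,\min_{\|h\|=1}\langle h,Mh\rangle\}$. By [2] and (2), $\sigma(M,C)\ge\mu(M)$.

**THEOREM 4.** *Let $n\ge2$.*

(a) *For every closed convex cone $C\subset R^n$ there is a nonmonotone $M$ with $\|M\|=1$ and $\sigma(M,C)>0$.*

(b) *If $n\le3$, one can arrange in (a) that $\sigma(M,C)\ge c$, where $c>0$ does not depend on $C$.*

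(c) *If $n\ge4$ and $\varepsilon>0$, there is a polyhedral cone $C$ such that $\sigma(M,C)\le\mu(M)+\varepsilon\|M\|$ for every $M$.*

Unique solvability on a fixed cone has been studied for the orthant [12], polyhedral cones [11], the semidefinite cone [4] and the second-order cone [13]. The closest converse known to us is due to Balaji, Parthasarathy, Sampangi Raman and Vetrivel [1]. It concerns Lyapunov transformations on the semidefinite cone, for which solvability with a Lipschitz solution map is equivalent to strong monotonicity. Other converses let the constraint set vary, over all simplicial cones in [9] and over all bounded closed convex sets in Ernst and Théra [3]. In Theorem 1 a single cone serves for all operators and all moduli, with no loss in α.

We construct $P$ by adapting Poulsen's construction [10] of a simplex with dense extreme points. Any two generators of the cone can then be made to solve (1), for right-hand sides nearly as close together as (3) permits.

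## 2. Proofs of the Theorems

Two facts will be used repeatedly. First, if $T$ is demicontinuous, then $(z,x)\mapsto\langle z,Tx\rangle$ is norm continuous, because weakly convergent sequences are bounded. Second, with $W(x,y)=\{w\in B^*:\langle x,w\rangle\le0\le\langle y,w\rangle\}$,
$$\rho_T(x,y)=\operatorname{dist}\,(Tx-Ty,\,W(x,y)).\tag{4}$$
The inequality $\le$ is immediate. Conversely, $g=Tx-Ty$ is dominated by $\rho_T(x,y)\|\cdot\|$ on the convex cone $\{sx-ty:s,t\ge0\}$. The Hahn–Banach sandwich theorem gives $g'$ with $\|g'\|\le\rho_T(x,y)$ and $g'\ge g$ on this cone. Then $g-g'\in W(x,y)$, which proves (4).

Let $B$ be infinite dimensional. Being reflexive, it has a Markushevich basis [5]: a biorthogonal system $(e_k,f_k)_{k\in I}$ in which the $e_k$ have dense span and the $f_k$ separate points. By reflexivity the $f_k$ have dense span in $B^*$. We take $\|e_k\|=1$. If $B$ has an unconditional basis, we use that basis.

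Partition $I$ into sets $I_0,I_1,I_2,\dots$, each of the cardinality of $I$. Put $p_k=e_k$ for $k\in I_0$. Suppose $p_k$ is defined for $k\in I_0\cup\dots\cup I_{m-1}$, and let $Z_m$ be the set of finite combinations of these vectors with nonnegative rational coefficients. Choose a map $k\mapsto z_k$ of $I_m$ onto $Z_m$, and put
$$p_k=z_k+m^{-1}e_k\qquad(k\in I_m).$$
Let $P$ be the closed convex cone generated by all the $p_k$.

The sets $Z_m$ increase and their union is dense in $P$. Hence *the set $\{p_k\}$ is itself dense in $P$*. Every $f_k$ lies in $P^+$, so $P$ contains no line. Every $e_k$ lies in $P-P$, so this subspace is dense in $B$.

Call $w\in B^*$ *admissible* if it is a finite combination of the $f_k$. When the basis is unconditional, call every $w$ admissible. For real $t$ write $t_\pm=\max\{\pm t,0\}$.

**LEMMA 1.** *Let $i,j\in I$. Every $w\in B^*$ is a norm limit of admissible functionals that agree with $w$ at $p_i$ and $p_j$. Every admissible $w$ can be written as $u-v$ with $u,v\in P^+$ and*
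$$\langle p_k,u\rangle=\langle p_k,w\rangle_+,\qquad\langle p_k,v\rangle=\langle p_k,w\rangle_-\qquad(k=i,j).$$

PROOF. Call a finite set $A\subset I$ *saturated* if $\{p_k:k\in A\}$ and $\{e_k:k\in A\}$ span the same space $E_A$. Finite unions of saturated sets are saturated, as are singletons in $I_0$. If $A$ is saturated and $z_k\in E_A$, then $A\cup\{k\}$ is saturated. By induction on $m$, every index belongs to a saturated set. Fix a saturated $A$ containing $i$ and $j$.

Let $w_n\to w$, where the $w_n$ are finite combinations of the $f_k$. Then $w_n+\sum_{k\in A}\langle e_k,w-w_n\rangle f_k$ tends to $w$ and agrees with it on $E_A$. This proves the first assertion.

Now let $w$ be admissible, and put
$$v=\sum_{k\in A}c_kf_k+\sum_{k\notin A}\langle e_k,w\rangle_-f_k,\qquad u=v+w.$$
The second sum is finite, except possibly in the unconditional case. There it converges because $(f_k)$ is an unconditional basis of $B^*$. Since $\{p_k:k\in A\}$ is a basis of $E_A$, we can choose the $c_k$ so that $\langle p_k,v\rangle=\langle p_k,w\rangle_-$ for all $k\in A$. Then $\langle p_k,u\rangle=\langle p_k,w\rangle_+$ for these $k$.

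Thus $u$ and $v$ are nonnegative at $p_k$ for $k\in A$, and at $e_k$ for $k\notin A$. Induction on $m$, using $p_k=z_k+m^{-1}e_k$, shows that they are nonnegative at every $p_k$. ∎

**PROOF OF THEOREM 2.** Assume (3). Let $x,x'$ solve (1) for $q,q'$, and put $u=Tx-q$ and $v=Tx'-q'$. For $s,t\ge0$,
$$\langle sx-tx',u-v\rangle=-s\langle x,v\rangle-t\langle x',u\rangle\le0.$$
Hence $\rho_T(x,x')\le\|q-q'\|$, which gives (2).

For existence we use Galerkin approximation. We may take $q=0$, since constants do not affect $\rho_T$. With $y=0$, (3) gives
$$\langle x,Tx\rangle\ge\|x\|\bigl(\alpha(\|x\|)-\|T0\|\bigr).$$
Choose $R$ with $\alpha(R)>\|T0\|$. For a finite dimensional subspace $F$, let $K_F=\{z\in C\cap F:\|z\|\le R\}$. A continuous variational inequality on a nonempty compact convex set in finite dimensions has a solution [6]. Thus some $x_F\in K_F$ satisfies $\langle z-x_F,Tx_F\rangle\ge0$ for all $z\in K_F$.

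Taking $z=0$ shows that $\|x_F\|<R$. By convexity the inequality extends to all $z\in C\cap F$, and so
$$\langle x_F,Tx_F\rangle=0,\qquad\langle z,Tx_F\rangle\ge0\quad(z\in C\cap F).\tag{5}$$

Take an ultrafilter on the finite dimensional subspaces that contains every set $\{G:G\supset F\}$. Along it, $x_G$ converges weakly to some $\bar x\in C$. Fix $F$ containing $\bar x$, and let $d_G$ be the distance from $x_G$ to the span of $x_F$. We claim that
$$d_G\,\alpha(d_G)\le-\langle x_G,Tx_F\rangle\qquad(G\supset F).\tag{6}$$
This is clear if $x_G=x_F$. Otherwise (3) and (5) provide a unit vector $z=sx_G-tx_F$, with $s,t\ge0$, such that
$$0<\alpha(\|x_G-x_F\|)\le\langle z,Tx_G-Tx_F\rangle\le-s\langle x_G,Tx_F\rangle.$$
Here $s>0$, $d_G\le1/s$ and $d_G\le\|x_G-x_F\|$, so (6) follows.

The right side of (6) tends to $-\langle\bar x,Tx_F\rangle\le0$. Therefore $d_G\to0$. Since the $x_G$ are bounded, they converge in norm, necessarily to $\bar x$. Passing to the limit in (5) shows that $\bar x$ solves (1).

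Conversely, let $T$ be α-stable on $P$. First take $x=p_i$ and $y=\lambda p_j$, where $\lambda\ge0$ and $i=j$ is allowed. If $w\in W(x,y)$ is admissible, Lemma 1 gives $w=u-v$ with $u,v\in P^+$ and $\langle x,u\rangle=\langle y,v\rangle=0$. Thus $x$ and $y$ solve (1) for $q=Tx-u$ and $q'=Ty-v$, respectively. By (2),
$$\alpha(\|x-y\|)\le\|Tx-Ty-w\|.$$
Such $w$ are dense in $W(x,y)$ by Lemma 1. Hence (4) gives (3) for this pair.

Now let $x,y\in P$ be distinct. If they are linearly independent, choose generators $x_m\to x$ and $y_m\to y$. Otherwise, by the symmetry of $\rho_T$, we may assume that $x\ne0$ and $y=\lambda x$ with $\lambda\ge0$. In that case choose generators $x_m\to x$ and put $y_m=\lambda x_m$.

Let $\zeta_m$ attain the maximum defining $\rho_T(x_m,y_m)$. In the independent case its coefficients with respect to $x_m,y_m$ are bounded. In the dependent case it is a bounded multiple of $x_m$, with a nonnegative coefficient if $\lambda=0$. In both cases a subsequence converges to a vector allowed in the definition of $\rho_T(x,y)$. Passing to the limit proves (3). ∎

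**PROOF OF THEOREM 1.** If $T$ is α-monotone, every $T_a$ satisfies (3), and Theorem 2 applies.

Conversely, suppose that every $T_a$ is α-stable on $P$. Let $b\in B$, $0\ne h\in P-P$ and $g=T(b+h)-Tb$, and assume that $\langle h,g\rangle<\|h\|\alpha(\|h\|)$. The open set
$$\{w:\langle h,w\rangle<0,\ \|g-w\|<\alpha(\|h\|)\}$$
is nonempty, as one sees by subtracting from $g$ a multiple of a norming functional of $h$. It therefore contains a finite combination of the $f_k$. Add a small positive multiple of $f_i-f_j$, where $i\ne j$ are indices in $I_0$ not used in that combination. We obtain a member $w$ of the set that takes both signs on $P$, and hence takes every real value there.

Write $h=x-y$ with $x,y\in P$. By adding the same element of $P$ to $x$ and $y$, we can arrange that $\langle y,w\rangle=0$. Then $w\in W(x,y)$. For $a=b-y$, (4) yields
$$\rho_{T_a}(x,y)\le\|g-w\|<\alpha(\|x-y\|),$$
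contrary to Theorem 2. So the α-monotonicity inequality holds for all $h\in P-P$, and by continuity for all $h\in B$.

If $T$ is linear, then $T_a=T+Ta$, and the constant is absorbed into $q$. This gives the last assertion. ∎

**PROOF OF THEOREM 3.** In both cases, each problem (1) for each $T_a$ has exactly one solution. Suppose that the open set
$$\Omega=\{(b',b):\langle b'-b,Tb'-Tb\rangle<0\}$$
is nonempty. We first show that $w=Tb'-Tb$ lies in $P^+\cup(-P^+)$ at every point of Ω.

If not, $w$ takes both signs on $P$. This persists under small changes of $b'$, so we may assume that $b'-b=x-y$ with $x,y\in P$. Adding the same element of $P$ to both, we arrange that $\langle x+y,w\rangle=0$. Then $\langle x,w\rangle<0<\langle y,w\rangle$.

Put $a=b-y$. For $p_i$ near $x$ and $p_j$ near $y$, the functional $w'=T_ap_i-T_ap_j$ satisfies $\langle p_i,w'\rangle<0<\langle p_j,w'\rangle$. It is admissible, so we can decompose it as $u-v$ by Lemma 1. The distinct points $p_i,p_j$ then both solve (1) for $T_a$ with
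$$q=T_ap_i-u=T_ap_j-v,$$
a contradiction.

The set of pairs with $Tb'-Tb\in P^+$ is closed. Either it contains Ω, or $Tb-Tb'\in P^+$ on a nonempty open subset of Ω. Exchanging the variables if necessary, we find nonempty open sets $U,V$ with
$$Tb'-Tb\in P^+\qquad(b'\in U,\ b\in V).\tag{7}$$
Recall that $e_k\in P$ for $k\in I_0$. Also, $e_k\to0$ weakly and the $f_k$ are bounded.

(a) By (7), $T$ maps a closed ball, with center $h_0$ and radius $r>0$, into $P^+$. Hence, with $\theta_k=\langle e_k,Th_0\rangle$,
$$\langle e_k,Tx\rangle\le\theta_k\|x\|/r\qquad(k\in I_0,\ x\in B).$$
Choose distinct $k_m\in I_0$ with $\theta_{k_m}\le4^{-m}$, and let $q=\sum_m2^{-m}f_{k_m}$. A solution $x$ of (1) would satisfy $2^{-m}\le\langle e_{k_m},Tx\rangle\le4^{-m}\|x\|/r$ for all $m$, which is impossible.

(b) Fix $b'\in U$ and $a\in V$. For $T_a$ and $q=Ta$ the solution is $0$. By continuity there is $\delta>0$ such that, for every $k$, the solution $x$ belonging to $q=Ta+\delta f_k$ has $a+x\in V$. For $k\in I_0$, (1) and (7) give
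$$\delta+\langle e_k,Ta\rangle\le\langle e_k,T(a+x)\rangle\le\langle e_k,Tb'\rangle.$$
Letting $k\to\infty$ in $I_0$ gives $\delta\le0$, a contradiction. ∎

We turn to $R^n$. Define
$$D(C)=\{(x-y,\,u-v):\ x,y\in C,\ u,v\in C^+,\ \langle x,u\rangle=\langle y,v\rangle=0\}.$$
This set is closed under multiplication by real scalars, and $\langle h,w\rangle\le0$ for $(h,w)\in D(C)$. Moreover, $(h,w)\in D(C)$ if and only if $(w,h)\in D(C^+)$.

**LEMMA 2.** $\sigma(M,C)=\inf\{\|Mh-w\|:(h,w)\in D(C),\ \|h\|=1\}$.

PROOF. The differences $(x-x',q-q')$ arising from pairs of solutions are exactly the pairs $(h,Mh-w)$ with $(h,w)\in D(C)$. Thus (2) holds with $\alpha(r)=sr$ if and only if $s$ is at most the infimum.

It remains to see that (2) implies solvability. Let Π be the metric projection onto $C$. For $z\in R^n$ put $x=\Pi z$, $u=x-z$ and $N(z)=Mx-u$; this is the normal map of [11]. Since $u\in C^+$ and $\langle x,u\rangle=0$, the point $x$ solves (1) for $q=N(z)$.

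By (2), $\|x-x'\|$ is at most a constant times $\|N(z)-N(z')\|$. The same then holds for $\|u-u'\|$ and $\|z-z'\|$. So the continuous map $N$ is injective with closed range, and it is onto by invariance of domain. ∎

**LEMMA 3.** *Let $\mathcal C$ be a family of closed convex cones in $R^n$. Suppose that an orthonormal pair $(h_0,w_0)$ lies outside the closure of $\bigcup_{C\in\mathcal C}D(C)$. Then some nonmonotone $M$ has $\inf_{C\in\mathcal C}\sigma(M,C)>0$.*

PROOF. Define
$$M_0h=h-\langle h,h_0\rangle h_0+\langle h,h_0\rangle w_0-\langle h,w_0\rangle h_0.\tag{8}$$
Then $M_0h_0=w_0$ and $\langle h,M_0h\rangle=\|h\|^2-\langle h,h_0\rangle^2$.

Suppose that $\inf_{\mathcal C}\sigma(M_0,C)=0$. Lemma 2 gives pairs $(h_m,w_m)$ in the union with $\|h_m\|=1$ and $M_0h_m-w_m\to0$. Since $\langle h_m,w_m\rangle\le0$, we get $\langle h_m,M_0h_m\rangle\to0$. A subsequence of the pairs therefore tends to $\pm(h_0,w_0)$, a contradiction.

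So the infimum is positive. By Lemma 2 it remains positive for the operator $Mh=M_0h-\delta h$ when $\delta>0$ is small. This operator has $\langle h_0,Mh_0\rangle<0$. ∎

**PROOF OF THEOREM 4.** Suppose that $C$ contains the closed ball of radius $r$ about $h_0$. Then
$$(h,w)\in D(C),\quad\|h-h_0\|<r\quad\Longrightarrow\quad\langle h_0,w\rangle\le-r\|w\|.\tag{9}$$
Indeed, $x=y+h$ is interior to $C$, so $u=0$ and $-w\in C^+$.

(a) If $C$ has interior points, let $h_0$ be an interior unit vector. Otherwise let $h_0$ be a unit normal to a hyperplane containing $C$. Take any unit $w_0\perp h_0$. The pair $(h_0,w_0)$ lies outside the closure of $D(C)$, by (9) in the first case and trivially in the second. Apply Lemma 3 and normalize $M$.

(b) If the assertion fails, then for $n=2$ or $n=3$ there are cones $C_m$ such that $\sigma(M,C_m)\le\|M\|/m$ for all nonmonotone $M$. By Blaschke's selection theorem we may assume that $C_m\to C$ and $C_m^+\to C'$. Here $C,C'$ are closed convex cones, and convergence means Hausdorff convergence of the intersections with the unit ball.

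The boundary of a convex cone meets the sphere in a null set. Hence there is an orthonormal pair with $\pm h_0\notin\partial C$ and $\pm w_0\notin\partial C'$. Apply Lemma 3 to each tail of $(C_m)$. After passing to a subsequence, we obtain
$$(h_m,w_m)=(x_m-y_m,\,u_m-v_m)\in D(C_m),\qquad(h_m,w_m)\to(h_0,w_0).$$

If $h_0$ were interior to $C$, a fixed ball about it would lie in $C_m$ for large $m$, and (9) would give $\langle h_0,w_0\rangle<0$. By the symmetries of $D$, the same argument applies to $-h_0$, and to $\pm w_0$ and $C'$. Thus $\pm h_0\notin C$ and $\pm w_0\notin C'$.

No subsequence of $(x_m)$ tends to $0$, since that would give $-h_0\in C$. The same holds for $(u_m)$. We may assume that $x_m/\|x_m\|\to\xi\in C$ and $u_m/\|u_m\|\to\eta\in C'$. The nonnegative numbers
$$\langle x_m,v_m\rangle=-\langle x_m,w_m\rangle,\qquad\langle y_m,u_m\rangle=-\langle h_m,u_m\rangle$$
have sum $-\langle h_m,w_m\rangle\to0$. Together with $\langle x_m,u_m\rangle=0$, this gives
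$$\langle\xi,w_0\rangle=\langle h_0,\eta\rangle=\langle\xi,\eta\rangle=0.$$
Since $\xi\ne\pm h_0$ and $\eta\ne\pm w_0$, the spans of $\{\xi,h_0\}$ and $\{\eta,w_0\}$ are mutually orthogonal planes. This is impossible for $n\le3$.

(c) Consider the compact set
$$S=\{(h,w):\|h\|=1,\ \|w\|\le1,\ \langle h,w\rangle\le0\}.$$
Choose finitely many pairs $(h^i,w^i)$ such that every $(h,w)\in S$ has $\|h-h^i\|+\|w-w^i\|<\varepsilon$ for some $i$. By perturbing a finer net, we may require that $\|h^i\|=1$ and $\langle h^i,w^i\rangle<0$, that the coordinates $h^i_3$ and $w^i_2$ are nonzero, and that the ratios $w^i_1/w^i_2$ are distinct.

For $\zeta=(s,t)\in R^2$ and a real parameter τ, put
$$\xi(\zeta)=\bigl(1,\ s,\ \tau t,\ \tfrac\tau2\|\zeta\|^2,\ 0,\dots,0\bigr),\qquad
\eta(\zeta)=\bigl(\tfrac\tau2\|\zeta\|^2,\ -\tau s,\ -t,\ 1,\ 0,\dots,0\bigr).$$
Then $\langle\xi(\zeta),\eta(\zeta')\rangle=\frac\tau2\|\zeta-\zeta'\|^2$. At $\tau=0$, the equations
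$$\langle\xi(\zeta),w^i\rangle=0,\qquad\langle h^i,\eta(\zeta)\rangle=0$$
form the nonsingular linear system $w^i_1+sw^i_2=0$, $h^i_4-th^i_3=0$. By the implicit function theorem, for one sufficiently small $\tau>0$ they have solutions $\zeta_i$ for all $i$, and these solutions are distinct. Set
$$y_i=L\xi(\zeta_i),\qquad x_i=y_i+h^i,\qquad u_i=L\eta(\zeta_i),\qquad v_i=u_i-w^i.$$
Then
$$\langle x_i,u_i\rangle=\langle y_i,v_i\rangle=\langle y_i,u_i\rangle=0,\qquad\langle x_i,v_i\rangle=-\langle h^i,w^i\rangle>0.$$
For $i\ne j$, each pairing of $x_i$ or $y_i$ with $u_j$ or $v_j$ equals $\frac\tau2L^2\|\zeta_i-\zeta_j\|^2+O(L)$. Fix $L$ so large that all these pairings are positive.

Let $C$ be generated by the $x_i$ and $y_i$. Then all $u_i,v_i$ lie in $C^+$, and so all $(h^i,w^i)$ lie in $D(C)$.

By homogeneity it suffices to treat $\|M\|=1$. Let the unit vector $h$ minimize $\langle h,Mh\rangle$, and put $w=Mh-\mu(M)h$. Then $(h,w)\in S$. For a suitable $i$, Lemma 2 gives
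$$\sigma(M,C)\le\|Mh^i-w^i\|\le\mu(M)+\varepsilon.\qquad∎$$

## 3. Remarks

REMARK 1. The inequality $\rho_T(x,y)>0$ says that at least one of $\langle x,Tx-Ty\rangle$ and $\langle y,Ty-Tx\rangle$ is positive, whereas monotonicity concerns their sum. This is a form of the weak axiom of revealed preference for $-T$. In finite dimensional equilibrium theory, that axiom is known to govern uniqueness across all constant returns technologies [8, §17.F]. Condition (3) is a quantitative version of it.

We have assumed demicontinuity in place of the boundedness and hemicontinuity in [2]. For monotone operators on all of $B$ this loses nothing, since hemicontinuity then implies demicontinuity [7]. For operators defined only on a cone, we do not claim Theorem 2 under hemicontinuity alone.

REMARK 2. For nonlinear operators in Hilbert space, the translates in Theorem 1 cannot be omitted. Let $C$ be any closed convex cone containing two independent vectors. Choose orthonormal $c,e$ and $0<r\le1/100$ with $c\pm re\in C$. Put
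$$Tx=x+12\bigl(\langle x,e\rangle c-\langle x,c\rangle e\bigr)-\varphi(x)e,\qquad\varphi(x)=2(r-\|x-c\|)_+.$$
This operator is 15-Lipschitz. With $h=x-y$, $g=Tx-Ty$ and $\Delta=\varphi(x)-\varphi(y)$, we have
$$\langle h,g\rangle=\|h\|^2-\Delta\langle h,e\rangle.$$
For $x=c$ and $y=c-re$ this equals $-r^2$, so $T$ is not monotone on $C$.

Nevertheless (3) holds with $\alpha(t)=t/2$. Only pairs with $\Delta\langle h,e\rangle>\|h\|^2/2$ need checking. Since $|\Delta|\le2\min\{r,\|h\|\}$, such a pair has $|\langle h,e\rangle|>\|h\|/4$ and $\|h\|<4r$. As $\Delta\ne0$, both points lie within $5r$ of $c$. Moreover,
$$|\langle c,g\rangle|=|\langle c,h\rangle+12\langle h,e\rangle|\ge2\|h\|.$$
It follows that $\langle x,g\rangle$ and $\langle y,g\rangle$ have the same sign and have absolute value at least $\|h\|$. One of the vectors $x/\|x\|$ and $-y/\|y\|$ then gives $\rho_T(x,y)\ge\|h\|/2$.

REMARK 3. Theorem 3(a) cannot be strengthened to give strict monotonicity. Keep $C,c,e,r$ from Remark 2, and define $M_0$ by (8) with $h_0=c$ and $w_0=e$. Then $\langle c,M_0c\rangle=0$, yet (1) has exactly one solution for each $q$.

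Two distinct solutions would have $\langle x-y,M_0(x-y)\rangle\le0$, so we could write $x=y+tc$ with $t>0$. Then $u=M_0x-q\in C^+$ vanishes at $c$, and hence at $c\pm re$. This makes $M_0y-q=u-te$ negative at $c+re$, which is impossible.

For existence, use the truncation method of [2]. Let $x_p$ solve the variational inequality for $M_0-q$ on $\{x\in C:\|x\|\le p\}$; it exists because $M_0$ is continuous and monotone [6]. If $\|x_p\|<p$ for some $p$, then $x_p$ solves (1). Otherwise $\langle x_p,M_0x_p\rangle\le p\|q\|$ shows that $x_p/p\to\pm c$ along some sequence $p\to\infty$. For each unit $z\in C$,
$$p\langle z,M_0x_p-q\rangle\ge\langle x_p,M_0x_p-q\rangle\ge-p\|q\|.$$
Dividing by $p^2$ and passing to the limit puts $e$ or $-e$ in $C^+$. This contradicts $c\pm re\in C$.

## REFERENCES

1. R. Balaji, T. Parthasarathy, D. Sampangi Raman and V. Vetrivel, *On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems*, Math. Oper. Res. **30** (2005), 462–471.
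2. M. S. Bazaraa, J. J. Goode and M. Z. Nashed, *A nonlinear complementarity problem in mathematical programming in Banach space*, Proc. Amer. Math. Soc. **35** (1972), 165–170.
3. E. Ernst and M. Théra, *A converse to the Lions–Stampacchia theorem*, ESAIM Control Optim. Calc. Var. **15** (2009), 810–817.
4. M. S. Gowda and Y. Song, *On semidefinite linear complementarity problems*, Math. Program. **88** (2000), 575–587.
5. P. Hájek, V. Montesinos Santalucía, J. Vanderwerff and V. Zizler, *Biorthogonal systems in Banach spaces*, Springer, New York, 2008.
6. P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math. **115** (1966), 271–310.
7. T. Kato, *Demicontinuity, hemicontinuity and monotonicity*, Bull. Amer. Math. Soc. **70** (1964), 548–550; II, ibid. **73** (1967), 886–889.
8. A. Mas-Colell, M. D. Whinston and J. R. Green, *Microeconomic theory*, Oxford Univ. Press, New York, 1995.
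9. A. B. Németh and S. Z. Németh, *Linear complementarity on simplicial cones and the congruence orbit of matrices*, arXiv:1608.08895.
10. E. T. Poulsen, *A simplex with dense extreme points*, Ann. Inst. Fourier (Grenoble) **11** (1961), 83–87.
11. S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res. **17** (1992), 691–714.
12. H. Samelson, R. M. Thrall and O. Wesler, *A partition theorem for Euclidean n-space*, Proc. Amer. Math. Soc. **9** (1958), 805–807.
13. W. H. Yang and X. Yuan, *The GUS-property of second-order cone linear complementarity problems*, Math. Program. **141** (2013), 295–317.
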